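# On the average-case tractability of learning Gaussian boson sampling distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Born distributions of many random quantum states are hard to learn in the statistical query model. We show that the bosonic Gaussian ensembles behave in the opposite way. Take any zero-mean Gaussian state of $m$ modes and polynomial energy, pass it through a Haar-random interferometer, and count photons. With high probability, $O(m^2)$ non-adaptive statistical queries of inverse-polynomial tolerance, and polynomial classical time, suffice to find a matrix that specifies the output distribution to inverse-polynomial total variation distance. The input state is unknown and need not be generic. The Haar-random interferometer may be replaced by a suitable inverse-polynomially small random perturbation of any fixed one. Under a rank condition on the input, the same holds for detectors that only report whether they clicked. For Haar-random Gaussian boson sampling with $m^{\Omega(1)}$ squeezers of constant strength and constant input and output transmissions, the learner also returns a physical state. The proofs rest on two identifiability theorems for symmetric matrices with $2\times2$ blocks. The exponents of our polynomials are absolute constants, which we do not compute.

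## 1. Introduction

Measuring a quantum state in a fixed basis produces a probability distribution, and one can ask how hard that distribution is to learn. For random states, the answers have mostly been negative. Nietner et al. [2] proved average-case statistical query lower bounds for Haar-random circuits and for random brickwork circuits of polynomial size. West [1] proved analogous bounds for the compact symmetric spaces AI, AII and DIII. Even free-fermion distributions, which are classically simulable, are hard to learn in the worst case [3].

Ref. [1] sets aside the bosonic Gaussian states, because they form a non-compact space with no uniform probability measure. They do carry natural ensembles, namely those invariant under the group $\mathbb U(m)$ of interferometers. Every such ensemble is a mixture of compact orbits, and the orbit of $m$ equally squeezed vacua is the space AI itself. The corresponding Born distributions are those of Gaussian boson sampling [4, 5]. They underlie photonic quantum advantage experiments [6, 7], and at low loss they are believed to be hard to sample classically [8]. This leads to our question:

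> *Can the output distribution of a random Gaussian boson sampler be learned efficiently from its detection statistics alone?*

The learner has no phase reference and cannot change the input or the measurement. Likelihoods are given by hafnians, which are #P-hard to compute in general. Nevertheless, the answer is yes.

**Theorem 1 (Informal).** *Let any zero-mean Gaussian state of polynomial energy pass through a Haar-random, or slightly randomised, interferometer. With high probability, its photon-count distribution can be learned in polynomial time from statistical queries. The same holds for its click distribution, provided the input satisfies a rank condition.*

In particular, no $\mathbb U(m)$-invariant ensemble of zero-mean Gaussian states of polynomial energy has photon-count distributions that are hard on average in the sense of Refs. [1, 2]. Random circuit sampling and Gaussian boson sampling thus lie on opposite sides of the learnability divide. The slightly randomised case is a smoothed analysis in the sense of Ref. [9].

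The hypothesis in Theorem 1 is a matrix that gives the distribution through the usual determinant formula. It may differ from a physical covariance matrix by local transformations that the detectors cannot see. For the standard lossy experiment, Theorem 4 removes this discrepancy, so that the learned distribution can be reproduced on another device.

The closest earlier work is that of Banchi and Andersen [10], who fit Gaussian states to experimental photon counts by minimising a maximum mean discrepancy (see also Ref. [11]). Their total variation guarantee is local, and they leave open both the scaling of its constant and the case of click detectors. To our knowledge, no end-to-end polynomial guarantee was previously known for either detector. Efficient tomography of Gaussian and related states [12, 13] uses other measurements. The difficulty of working in the occupation basis alone is discussed, for fermions, by Aaronson and Grewal [14].

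Algebraically, our problem is a block version of recovering a matrix from its principal minors [15, 16]. Our argument for photon counts adapts the idea of factoring determinantal identities into conjugate polynomials, which appears in the work of Al Ahmadieh and Vinzant [17]. The use of semialgebraic geometry to turn identifiability in bounded dimension into polynomial rates follows Belkin and Sinha [18]. The main new ingredients are the two identifiability theorems. The first holds generically on *every* orbit, which is why photon counting needs no non-degeneracy assumption.

Section 2 fixes notation and states Theorem 1 formally. Section 3 proves the identifiability theorems, and Section 4 deduces Theorem 1. Section 5 recovers a physical state, and Section 6 discusses what remains open.

## 2. Preliminaries

We write $\|\cdot\|$ for the operator norm and $s_p(\cdot)$ for the $p$-th largest singular value. Distances are in the Frobenius norm unless stated otherwise.

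### 2.1. Bosonic Gaussian states

We recall some standard facts [5, 19]. A zero-mean Gaussian state is specified by its covariance matrix $\sigma$, normalised so that the vacuum has $\sigma=I/2$. We work with $\Sigma=\sigma-I/2$, viewed as an $m\times m$ array of real $2\times2$ blocks $\Sigma_{ij}$. Its restriction to a set $S$ of modes is $\Sigma_S$.

Let $\omega=\begin{pmatrix}0&1\\-1&0\end{pmatrix}$ and $\Omega=\omega^{\oplus m}$. A real symmetric $\Sigma$ is *physical*, meaning that it comes from a state, exactly when
$$
I+\Sigma\succeq\tfrac12(I+i\Omega).\tag{1}
$$
If the mean total photon number is at most $E$, then $\|\sigma\|\le2E+1$.

Identifying $\mathbb R^{2m}$ with $\mathbb C^m$, any real symmetric $\Sigma$ acts as $z\mapsto Nz+M\bar z$, with $N$ Hermitian and $M$ symmetric. Let $e_i$ be the vector $(1,\sqrt{-1})/\sqrt2$ supported on mode $i$. Then
$$
M_{ij}=e_i^{\mathsf T}\Sigma e_j,\qquad N_{ij}=e_i^{\mathsf T}\Sigma\bar e_j,\qquad\det\Sigma_{ij}=|N_{ij}|^2-|M_{ij}|^2.\tag{2}
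$$
An interferometer $U$ maps $(N,M)$ to $(UNU^\dagger,UMU^{\mathsf T})$. Detector efficiencies $\eta_i$ multiply $\Sigma_{ij}$ by $\sqrt{\eta_i\eta_j}$.

With $T=\bigoplus_it_iI_2$, the photon counts $x_1,\dots,x_m$ have generating function
$$
\mathbb E\prod_i(1-t_i)^{x_i}=\det(I+T\Sigma)^{-1/2}.\tag{3}
$$
A click detector reports only whether $x_i>0$. The click distribution is determined by
$$
\Pr[\text{no click in }S]=\det(I+\Sigma_S)^{-1/2}.\tag{4}
$$
We call a real symmetric matrix a *model* of a distribution if it yields that distribution through Eq. (3) or Eq. (4), as appropriate.

**Lemma 1.** *If $\Sigma$ is physical and $V\succeq0$ is real, then $\Sigma+V$ is physical, and the two states have trace distance at most $(\|\sigma\|\operatorname{tr}V)^{1/2}$.*

*Proof.* The second state is obtained from the first by a random displacement $\xi\sim\mathcal N(0,V)$. A displacement is $e^{iH}$, where $H$ is linear in the quadratures and $\langle H^2\rangle\le\|\sigma\||\xi|^2$. It moves a purification by at most $\langle H^2\rangle^{1/2}$. Average over $\xi$. ∎

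### 2.2. Statistical query learning

A statistical query of tolerance $\tau$ to a distribution $P$ submits a function $\varphi$ with values in $[-1,1]$, and receives any number within $\tau$ of $\mathbb E_P\varphi$ [20]. Polynomially many non-adaptive queries of inverse-polynomial tolerance can be answered from polynomially many samples. Our results therefore also give learners that use samples.

Call a law on $\mathbb U(m)$ *$\kappa$-smooth* if the logarithm of its density with respect to Haar measure is $\kappa$-Lipschitz. Haar measure is $0$-smooth. The density proportional to $\exp(\lambda\operatorname{Re}\operatorname{tr}U_0^\dagger U)$ is $\lambda\sqrt m$-smooth. For a suitable polynomial $\lambda$, it concentrates within any prescribed inverse-polynomial distance of $U_0$.

**Theorem 1 (Formal).** *There is an absolute constant $C$ with the following property. Fix a zero-mean Gaussian state $(N_0,M_0)$ on $m\ge304$ modes with mean photon number at most $E$, and efficiencies $\eta_i\in[\gamma,1]$. Let $U$ have a $\kappa$-smooth law, and let $P_U$ be the output distribution. Suppose that either*

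*(a) the detectors count photons; or*

*(b) the detectors report clicks, $s_{38}(M_0)\ge\gamma$, and $s_{38}(N_0-cI)\ge\gamma$ for every real $c$.*

*For $\varepsilon,\delta\in(0,1)$, put $\Lambda=m+E+\kappa+\gamma^{-1}+\varepsilon^{-1}+\delta^{-1}$. A deterministic classical algorithm, given $m$ and $\Lambda$, makes $O(m^2)$ non-adaptive queries of tolerance $\Lambda^{-C}$ and runs in time $\Lambda^{O(1)}$. With probability at least $1-\delta$ over $U$, it outputs a model of a distribution $\widehat P$ with ${\rm d}_{\rm TV}(\widehat P,P_U)\le\varepsilon$. Each query involves at most $9$ modes in case (a), and at most $19$ in case (b).*

The rank condition in (b) holds, with constant $\gamma$, for a product input that includes $38$ modes of constant squeezing and $38$ vacuum modes.

### 2.3. Gauge freedom and rigidity

To treat both detectors together, we define a *reduced matrix* $\theta$ and its *data* $F(\theta)$.

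- **Photon counts.** Take $\theta=\Sigma$. The data are the values of $\det(I+T\theta)$ for $t_i\in\{0,\frac12,1\}$. These determine the polynomial, which has degree at most two in each variable. Any real symmetric matrix counts as a reduced matrix.
- **Clicks.** Put $Q=I+\Sigma$ and $\theta=LQL^{\mathsf T}$, where $L=\bigoplus_i(\det Q_{ii})^{1/4}Q_{ii}^{-1/2}$. The data are the minors $\det\theta_S=\det Q_S$. A reduced matrix is any real symmetric matrix with diagonal blocks $q_iI_2$, $q_i\ge1$.

In both cases the data are invariant under the *gauge transformations* $\theta\mapsto g\theta g^{\mathsf T}$, where $g=\bigoplus_ig_i$ and $g_i\in\mathbb O(2)$. We call $\theta$ *identifiable* if every reduced matrix with the same data is a gauge transform of it.

We will assemble $\theta$ from small pieces that share a set $K$ of anchor modes. A reduced matrix $\theta$ on $K\cup\{j,k\}$ is *rigid* if the following hold for every reduced $\theta'$.

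- **(R1)** If $F(\theta'_K)=F(\theta_K)$, then $\theta'_K$ is a gauge transform of $\theta_K$.
- **(R2)** If $\theta'_K=\theta_K$ and $F(\theta'_{Kj})=F(\theta_{Kj})$, then $\theta'_{Kj}$ is obtained from $\theta_{Kj}$ by a gauge transformation of mode $j$ alone.
- **(R3)** If $\theta'_{Kj}=\theta_{Kj}$, $\theta'_{Kk}=\theta_{Kk}$ and $F(\theta')=F(\theta)$, then $\theta'=\theta$.

By a *family* we mean a set of reduced matrices for each number of modes, each set being the polynomial image of a real vector space. Permuting or deleting modes must map these sets onto one another. A property holds *generically* if it holds off the zero set of some polynomial in the entries of $\theta$ that does not vanish on the whole family. Finitely many generic properties hold together generically.

**Lemma 2.** *Let $|K|\ge7$. Suppose that generic members of a family on $|K|$, $|K|+1$ and $|K|+2$ modes are identifiable and have invertible off-diagonal blocks. Then generic members on $K\cup\{j,k\}$ are rigid.*

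*Proof.* Let $\mathcal Z_S$ be the algebra of real block-diagonal matrices commuting with $\theta_S$. Since $h_a\theta_{ab}=\theta_{ab}h_b$, an element $h$ is determined by any one of its blocks. The restriction maps between these algebras are therefore injective. The generic dimension $d(|S|)$ of $\mathcal Z_S$ is non-increasing and lies between $1$ and $4$, so $d(p)=d(p+2)$ for some $p\in\{1,3,5,7\}$.

Choose $S\subseteq K$ of size $p$. Each element of $\mathcal Z_S$ extends uniquely to $S\cup\{a,b\}$ for all $a,b$, and hence to all modes. Thus restriction is an isomorphism between the algebras of any two nested sets containing $K$. It commutes with transposition, so it matches orthogonal elements.

Now (R1) is identifiability. In (R2), write $\theta'_{Kj}=h\theta_{Kj}h^{\mathsf T}$. Then $h_K$ extends to a symmetry $\tilde h$ of $\theta_{Kj}$, and $h\tilde h^{-1}$ acts only on $j$. In (R3), write $\theta'=h\theta h^{\mathsf T}$. By uniqueness of extensions, $h$ is the symmetry of $\theta$ that extends $h_K$. ∎

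### 2.4. Semialgebraic sets

We use the following standard facts.

- **(S1)** Sets defined by first-order formulas over the reals are semialgebraic. A semialgebraic subset of $\mathbb R^d$ with empty interior lies in the zero set of a non-zero polynomial. For non-empty semialgebraic $X$, we have $\dim(\overline X\setminus X)<\dim X$ [21].
- **(S2)** A semialgebraic relation has a semialgebraic choice function. A semialgebraic function on an open set is analytic on a dense open subset [21].
- **(S3)** A positive semialgebraic function of $z$ is at least $z^{-C}$, for some $C$ and all large $z$ [21].
- **(S4)** A subset of a fixed ball that has dimension at most $d$ and belongs to a fixed semialgebraic family can be covered by $O(\rho^{-d})$ balls of radius $\rho\le1$ [22].
- **(S5)** A feasible system of boundedly many polynomial inequalities, of bounded degree and in boundedly many variables, can be solved in time polynomial in the bit length of its coefficients [23].

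## 3. Identifiability on a bounded number of modes

### 3.1. The photon-counting case

Let $\Sigma_*$ be any real symmetric matrix on $R$ modes, physical or not, with parts $(N_*,M_*)$. Define the family
$$
\mathcal F_r(\Sigma_*)=\{(BN_*B^\dagger,\;BM_*B^{\mathsf T}):B\in\mathbb C^{r\times R}\},
$$
and write $b_1,\dots,b_r$ for the rows of $B$. This subsection proves the following.

**Theorem 2.** *For every $\Sigma_*$ and every $r\ge4$, a generic member of $\mathcal F_r(\Sigma_*)$ is identifiable from photon-count data. For $r=9$ it is rigid.*

Put $f(t)=\det(I+T\Sigma)$ and $\mathcal G(t)=(I+\Sigma T)^{-1}\Sigma$. The matrix $\mathcal G$ is symmetric, $\mathcal G(0)=\Sigma$, and
$$
\partial_j\mathcal G_{ik}=-\mathcal G_{ij}\mathcal G_{jk},\qquad
\det(I_2+x\mathcal G_{ii})=\frac{f(t_1,\dots,t_i+x,\dots,t_r)}{f(t)}.\tag{5}
$$
So $f$ determines the eigenvalues of each $\mathcal G_{ii}(t)$. Our main task is to show that it also determines the eigenvectors, up to a change of basis independent of $t$.

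For a matrix $X$ with $p$ columns in $\mathbb C^{2r}$, define
$$
\Delta_X=f\cdot\det(X^{\mathsf T}\mathcal GX)=\det\begin{pmatrix}X^{\mathsf T}\Sigma X&X^{\mathsf T}\Sigma T\\ \Sigma X&I+\Sigma T\end{pmatrix}.
$$
Expanding in principal minors gives
$$
\Delta_X=\sum_{J\subseteq[2r]}\Big(\prod_{a\in J}T_{aa}\Big)\operatorname{Gram}(X,J).\tag{6}
$$
Here $\operatorname{Gram}(X,J)$ is the Gram determinant, for the bilinear form $\Sigma$, of the columns of $X$ and the coordinate vectors in $J$. Thus $\Delta_X$ has degree at most two in each $t_j$, and total degree at most $\operatorname{rank}\Sigma-p$. Write $\operatorname{disc}_j$ for its discriminant as a quadratic in $t_j$.

**Lemma 3.** *For every complex symmetric $\Sigma$, the polynomials $\Delta_{X,e_j}$ and $\Delta_{X,\bar e_j}$ do not depend on $t_j$, and*
$$
\operatorname{disc}_j\Delta_X=4\,\Delta_{X,e_j}\Delta_{X,\bar e_j}.
$$

*Proof.* These are polynomial identities, so we may assume that $\Delta^0:=\Delta_X|_{t_j=0}$ is non-zero. Let $G$ be the $j$-th diagonal block of $\mathcal G-\mathcal GX(X^{\mathsf T}\mathcal GX)^{-1}X^{\mathsf T}\mathcal G$ at $t_j=0$. Taking Schur complements,
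$$
\Delta_X=\Delta^0\det(I_2+t_jG),\qquad
\Delta_{X,e_j}=\Delta_X\,e_j^{\mathsf T}G(I_2+t_jG)^{-1}e_j=\Delta^0\,e_j^{\mathsf T}(G+t_j\det G\cdot I_2)e_j.
$$
Since $e_j^{\mathsf T}e_j=0$, the last expression is $\Delta^0e_j^{\mathsf T}Ge_j$. The same holds for $\bar e_j$. Finally,
$$
(\operatorname{tr}G)^2-4\det G=4(e_j^{\mathsf T}Ge_j)(\bar e_j^{\mathsf T}G\bar e_j).\qquad∎
$$

**Lemma 4.** *Let $\Sigma$ be generic in $\mathcal F_r(\Sigma_*)$, $r\ge4$, and let the real symmetric matrix $\Sigma'$ have the same polynomial $f$. After a gauge transformation of $\Sigma'$, we have $\mathcal G'_{ii}=\mathcal G_{ii}$ for all $i$.*

*Proof.* The traces agree by Eq. (5). The traceless part of $\mathcal G_{ii}$ is encoded by $P_i/f$, where $P_i=\Delta_{e_i}$. Lemma 3 with $X$ empty gives
$$
P'_i\overline{P'_i}=P_i\overline{P_i},\tag{7}
$$
where the bar conjugates coefficients. Rotating mode $i$ multiplies $P'_i$ by an arbitrary phase, and reflecting it conjugates $P_i'$. By unique factorisation, we are done whenever $P_i$ is constant or irreducible.

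This covers $M_*=0$, where $P_i=0$, and $\operatorname{rank}\Sigma_*\le2$, where $\deg P_i\le1$. Assume from now on that $M_*\ne0$ and $\operatorname{rank}\Sigma_*\ge3$.

*Case 1: $\operatorname{rank}M_*\ge2$.* We show that $P_i$ is irreducible. Fix distinct $i,j,k$ and set all variables other than $t_k$ to zero. We claim that, generically,
$$
\operatorname{disc}_jP_i=4\Delta_{e_i,e_j}\Delta_{e_i,\bar e_j}\quad\text{is not a square in }\mathbb C[t_k].\tag{8}
$$
Being a square is a Zariski-closed condition on polynomials of bounded degree. It therefore suffices to find one example, in which $B$ and $\bar B$ may be treated as independent.

The complexification of $\Sigma_*$ is a symmetric form $\langle\cdot,\cdot\rangle$ on $V_+\oplus V_-$. It restricts to $M_*$ on $V_+$ and to $\bar M_*$ on $V_-$. The vector $e_a$ corresponds to $b_a\in V_+$, and $\bar e_a$ to $\bar b_a\in V_-$.

First, the Gram determinant of $x,y\in V_+$ and $w\in V_-$ is not identically zero. Suppose it were. For generic $x,y$ with Gram matrix $G$, we would have
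$$
\langle w,w\rangle=\ell^{\mathsf T}G^{-1}\ell,\qquad\ell=(\langle x,w\rangle,\langle y,w\rangle)^{\mathsf T},
$$
so $M_*$ would have rank two. Replace $x$ by $x+\lambda x_0$, with $x_0$ in the kernel of $M_*$. The coefficient of $\lambda^2$ gives $\langle x_0,w\rangle=0$, so $x_0$ lies in the radical of the whole form. The Schur complement of $G$ in the whole form then vanishes, contradicting $\operatorname{rank}\Sigma_*\ge3$. By conjugation, the same conclusion holds with $V_+$ and $V_-$ exchanged.

Now choose $b_i,b_k,\bar b_j,\bar b_k$ generically, and set $b_j=b_k$. By Lemma 3, $\Delta_{e_i,e_j}=\Delta_{e_i,e_k}$ is constant in $t_k$. It is non-zero because $\operatorname{rank}M_*\ge2$. Also
$$
\operatorname{disc}_k\Delta_{e_i,\bar e_j}=4\Delta_{e_i,\bar e_j,e_k}\Delta_{e_i,\bar e_j,\bar e_k}\ne0,
$$
so $\Delta_{e_i,\bar e_j}$ is not a square. This proves Eq. (8).

Restore all the variables. By Eq. (8), for each $j\neq i$ the polynomial $P_i$ has an irreducible factor of degree two in $t_j$. That factor involves every $t_k$ with $k\ne i$, since otherwise the discriminant would be a square in $t_k$. As $P_i$ has degree at most two in each variable, these factors all coincide, and $P_i$ is irreducible.

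*Case 2: $M_*=v_*v_*^{\mathsf T}$.* Since $\operatorname{rank}\Sigma_*\ge3$, the matrix $N_*$ is not a multiple of $v_*v_*^\dagger$. Put $v=Bv_*$ and $N^\pm=N\pm vv^\dagger$. The Woodbury formula, applied to the real rank-two map $z\mapsto vv^{\mathsf T}\bar z$, gives
$$
f=f_+f_-,\qquad f_\pm=\det(I+N^\pm T),\qquad P_i=q_i^2,\qquad q_i=\det(I+NT)\,\big((I+NT)^{-1}v\big)_i.
$$
In these formulas $T=\operatorname{diag}(t_1,\dots,t_r)$. By Cramer's rule,
$$
q_i=v_i\det(I+\tilde NT),\qquad\tilde N_{jk}=N_{jk}-v_jN_{ik}/v_i\quad(j,k\ne i).\tag{9}
$$

Generically, every $\tilde N_{jk}$ is non-zero, because the range of $N_*$ is not contained in $\mathbb Cv_*$. A factorisation of the multi-affine polynomial $q_i$ would separate two variables $t_j,t_k$ and force $\tilde N_{jk}\tilde N_{kj}=0$. So $q_i$ is irreducible.

Moreover, $\tilde N_{jj}$ is generically not real. Otherwise $v_*^\dagger XN_*Yv_*$ would be real for all Hermitian $X,Y$, which forces $N_*$ to vanish on $v_*^\perp$. Thus $q_i$ and $\bar q_i$ are not proportional.

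By Eq. (7), $P_i'$ is a phase times $q_i^2$, $\bar q_i^2$ or $q_i\bar q_i$. We must exclude the third option. If it occurs for one $i$, then $\operatorname{disc}_jP'_i\ne0$ for all $j\ne i$. Lemma 3 gives
$$
\operatorname{disc}_jP'_i=4\Delta'_{e_i,e_j}\Delta'_{e_i,\bar e_j},\qquad\operatorname{disc}_iP'_j=4\Delta'_{e_i,e_j}\overline{\Delta'_{e_i,\bar e_j}}.
$$
Hence $\operatorname{disc}_iP'_j\neq0$, and the third option occurs for every mode.

After rotations, every $\mathcal G'_{ii}(t)$ is then diagonal. By Eq. (5), its two distinct entries are $\partial_i\log f_\pm$. Differentiating once and twice in $t_j$ shows that $\mathcal G'_{ij}\mathcal G'_{ji}$ and $\mathcal G'_{ij}\mathcal G'_{jj}\mathcal G'_{ji}$ are diagonal. So each column of $\mathcal G'_{ij}$ has at most one non-zero entry, and by symmetry so does each row. It follows that both functions $-\partial_j\partial_i\log f_\pm$ are squares of rational functions.

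On the other hand,
$$
-\partial_j\partial_i\log f_\pm=p_\pm\bar p_\pm/f_\pm^2,\qquad p_\pm=f_\pm\cdot\big((I+N^\pm T)^{-1}N^\pm\big)_{ij}.
$$
At least one of $N_*\pm v_*v_*^\dagger$ has rank two or more. For that sign, apply the argument of Eq. (9) with $N^\pm$ in place of $N$ and its $j$-th column in place of $v$. The variable $t_j$ drops out. We find that $p_\pm$ is irreducible and not proportional to $\bar p_\pm$. Then $p_\pm\bar p_\pm$ is not a square, a contradiction. ∎

*Proof of Theorem 2.* Apply Lemma 4 and differentiate at $t=0$. For distinct $i,j,k$, the following matrices agree for $\Sigma$ and $\Sigma'$:
$$
\Sigma_{ii},\qquad\Sigma_{ij}\Sigma_{ji},\qquad\Sigma_{ij}\Sigma_{jj}\Sigma_{ji},\qquad W+W^{\mathsf T}\quad\text{where }W=\Sigma_{ij}\Sigma_{jk}\Sigma_{ki}.\tag{10}
$$
If $\Sigma_*=0$, this gives $\Sigma'=0$.

Suppose $M_*\ne0$. Generically, each $\Sigma_{ii}$ has distinct eigenvalues, and we work in the eigenbases. By Eq. (10), each column of $\Sigma'_{ij}$ equals the corresponding column of $\Sigma_{ij}$ up to sign. The same is true of the rows. Thus $\Sigma'_{ij}=\pm\Sigma_{ij}$ unless the block is *split*, meaning invertible and either diagonal or antidiagonal.

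An invertible block is split exactly when $\Sigma_{ii}$ commutes with the second and third matrices in Eq. (10). These are polynomial conditions, so generically either all off-diagonal blocks are split or none is. Generically we also have $\operatorname{tr}(\Sigma_{ii}W)\ne0$, since this equals $\operatorname{tr}\Sigma_{ii}^4$ when $b_i=b_j=b_k$.

- If no block is split, the signs relating $\Sigma'_{ij}$ to $\Sigma_{ij}$ multiply to $1$ around every triangle, because $W+W^{\mathsf T}\ne0$. Gauge transformations $\pm I_2$ remove them.
- If all blocks are split, every $W$ is diagonal. We may then order the eigenbases so that all blocks are diagonal. Both $\Sigma$ and $\Sigma'$ become direct sums of two $r\times r$ matrices. Their off-diagonal entries are non-zero, agree up to sign, and have the same triangle products. Diagonal sign matrices relate them.

Suppose instead that $M_*=0$ and $N_*\ne0$. All the matrices in Eq. (10) are then scalar, so each $\Sigma'_{ij}$ is a non-zero multiple of an orthogonal matrix. No triangle product can be a multiple of a reflection, since reflections are symmetric and traceless. After reflecting some modes, we therefore have $M'=0$. Since $f=\det(I+NT)^2$, the matrices $N'$ and $N$ have the same principal minors.

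If $N_*$ has rank one, the triangle products of $N$ are real. The principal minors fix their real parts and moduli, so those of $N'$ are the same, and phases relate $N'$ to $N$.

If $N_*$ has higher rank, we use Loewy's theorem [15]. It concerns an irreducible matrix of order at least four, such that for every partition of the indices into two parts of size at least two, one of the two off-diagonal blocks has rank at least two. Such a matrix is determined by its principal minors up to diagonal similarity and transposition. A generic $N$ qualifies. The similarity can be taken unitary because $|N'_{ij}|=|N_{ij}|\neq0$, and transposition is the reflection of all modes. This proves identifiability.

Rigidity follows from Lemma 2 unless $\det\Sigma_{ij}$ vanishes identically. In that case $N_{ij}N_{ji}=M_{ij}\bar M_{ij}$ as polynomials in $b_i,\bar b_i,b_j,\bar b_j$. Bilinear forms of rank at least two are irreducible. Unique factorisation therefore gives $M_*=v_*v_*^{\mathsf T}$ and $N_*=\pm v_*v_*^\dagger$, that is, $\operatorname{rank}\Sigma_*\le1$.

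Rank zero is trivial. In rank one, $\Sigma_{ij}=\pm u_iu_j^{\mathsf T}$ with all $u_i\ne0$. On any set of modes, the symmetries are the $h$ with $h_iu_i=\epsilon u_i$ for a common sign $\epsilon$. They extend to further modes by $h_j=\epsilon I_2$, which gives (R2). A common sign on $K\cup\{j\}$ and $K\cup\{k\}$ is common to all modes, which gives (R3). ∎

### 3.2. The click case

Click data contain one number for each set of modes, and the discriminants used above are no longer available. The single-mode data determine the $q_i$, so after rescaling we may take $\theta=I+A$ with $A_{ii}=0$. Let $\mathcal A_r$ be the space of all such $A$ on $r$ modes. This subsection proves the following.

**Theorem 3.** *For $r\ge17$, a generic $A\in\mathcal A_r$ is determined up to gauge by the minors $\det(I+A_S)$, $S\subseteq[r]$. For $r=19$, the matrix $I+A$ is generically rigid.*

We first rule out infinitesimal deformations.

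**Lemma 5.** *For $r\ge16$ and generic $A$, the kernel of $dF$ consists of the infinitesimal gauge transformations.*

*Proof.* A block with $N_{ij}M_{ij}\ne0$ is fixed by no non-zero infinitesimal rotation of its two modes. So the gauge directions span an $r$-dimensional space, and infinitesimal gauge transformations on the $16$-mode subsets patch together. It suffices to take $r=16$ and find one point where the kernel has dimension at most $16$.

Near $A=0$, consider the functions of the data
$$
c_S=\sum_{S'\subseteq S}(-1)^{|S\setminus S'|}\log\det(I+A_{S'}).
$$
Expanding the logarithm writes $c_S$ as a sum over the closed walks with vertex set exactly $S$. A walk of length $\ell$ contributes $(-1)^{\ell+1}/\ell$ times the trace of its product of blocks.

Divide the modes into two sides of eight. Set the blocks within each side to zero, and those across to $\lambda A_{ij}$. Take $S$ to be a pair across the sides, a triple meeting both sides, or a set with two modes on each side. Divide $dc_S$ by $\lambda^{|S|-1}$ and let $\lambda\to0$. For a variation $\dot A$, the limiting equations are
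$$
\operatorname{tr}(A_{ij}\dot A_{jk}A_{ki})=0,\tag{11}
$$
$$
d\operatorname{tr}(A_{ij}A_{ji})=0,\qquad d\operatorname{tr}(A_{ij}A_{ji'}A_{i'k}A_{ki})=0.\tag{12}
$$
Here $i\ne i'$ lie on one side and $j\ne k$ on the other. For generic blocks, Eq. (11) forces $\dot A$ to vanish within the sides. Rank is lower semicontinuous, so it remains to find one choice of blocks for which Eq. (12) has only gauge solutions.

Let each side consist of four *types*, with two copies of each. Let $A_{ij}$ be a generic function of the types of $i$ and $j$. Exchanging copies gives an action of $\mathbb Z_2^8$ on the solutions, so we may treat one character at a time. Only characters that are odd in at most one type on each side occur. Put $Y^i_j=A_{ij}A_{ji}$. For fixed $i$, any three of these span the symmetric $2\times2$ matrices.

*Odd in types $i$ and $j$.* The variation is $\pm u$ on the edges between these types, and zero elsewhere. Eq. (12) gives $\operatorname{tr}(uA_{ji'}A_{i'k}A_{ki})=0$ for the nine choices of other types $i',k$. Hence $u=0$.

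*Odd in type $j$ only.* The variation is $\pm u_i$ on the edges from type $i$ to the two copies of $j$. For $k$ of a type other than $j$,
$$
\operatorname{tr}\big[(u_iA_{ji'}+A_{ij}u_{i'}^{\mathsf T})A_{i'k}A_{ki}\big]=0.
$$
Taking $i'$ to be the other copy of $i$ shows that $u_iA_{ji}$ is antisymmetric, so $u_i=\xi_iA_{ij}\omega$ for a scalar $\xi_i$. For general $i'$, the equation becomes
$$
(\xi_i-\xi_{i'})\operatorname{tr}(A_{ij}\omega A_{ji'}A_{i'k}A_{ki})=0.
$$
So $\xi_i$ is constant. The variation rotates the two copies of $j$ by opposite angles, which is a gauge transformation.

*Even in all types.* Taking $i'$ to be the other copy of $i$ shows that $\operatorname{tr}(Y^i_jY^i_k)$ is stationary for all types $j,k$, equal or not. So is $\operatorname{tr}Y^i_j$. The $Y^i_j$ therefore undergo a common infinitesimal rotation of the space of symmetric matrices that fixes $I_2$. Such a rotation comes from rotating mode $i$.

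After subtracting a gauge transformation, both $A_{ij}A_{ij}^{\mathsf T}$ and $A_{ij}^{\mathsf T}A_{ij}$ are stationary. Since $A_{ij}$ has distinct non-zero singular values, this forces $\dot A_{ij}=0$. ∎

*Proof of Theorem 3.* We show that a second solution would have to depend on $A$ locally, and that such a dependence is incompatible with the three-mode minors.

*Step 1: an analytic second solution.* Choose a proper gauge-invariant algebraic subset $\mathcal E\subset\mathcal A_r$ outside which all $N_{ij},M_{ij}$ are non-zero and Lemma 5 holds on every set of at least $16$ modes. Off $\mathcal E$, the map $F$ has rank $d=\dim\mathcal A_r-r$.

Realise the orbit space of the compact gauge group as a semialgebraic set, using polynomial invariants. The image of $\mathcal A_r\setminus\mathcal E$ is dense in it and has dimension $d$. By (S1), the image of $\mathcal E$ has smaller dimension, and hence so does $F(\mathcal E)$. Thus $F^{-1}(F(\mathcal E))$ has empty interior.

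Suppose identifiability is not generic. By (S1) and (S2), there is an analytic map $A\mapsto A'$ on an open set such that $F(A')=F(A)$ and $A'$ is never a gauge transform of $A$. By the previous paragraph, we may assume that neither $A$ nor $A'$ lies in $\mathcal E$. Shrink the open set to a box in the local coordinates
$$
N_{ij}=\nu_{ij}e^{\sqrt{-1}(\alpha_{ij}-\alpha_{ji})},\qquad M_{ij}=\mu_{ij}e^{\sqrt{-1}(\alpha_{ij}+\alpha_{ji})},\qquad\nu_{ij},\mu_{ij}>0.
$$
Use primed coordinates for $A'$. Rotating mode $i$ shifts all the $\alpha_{ij}$ equally. Reflecting it negates them and exchanges $\nu_{ij}$ with $\mu_{ij}$.

*Step 2: locality.* Suppose a variation of $A$ restricts to an infinitesimal gauge transformation, possibly zero, on a $16$-mode set $S$. The data on $S$ are then stationary. By Lemma 5 at $A'_S$, the quantities $\nu'_{ij}$, $\mu'_{ij}$ and $\alpha'_{ij}-\alpha'_{ik}$ are stationary for all $i,j,k\in S$.

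Since $r\ge17$, we can choose $S$ to omit any other mode. Hence $\nu'_{ij}$ and $\mu'_{ij}$ depend only on the block $ij$. By gauge invariance, they do not depend on its angles.

Likewise, $\alpha'_{ij}-\alpha'_{ik}$ depends only on the three blocks of the triangle $ijk$. Writing it as $(\alpha'_{ij}-\alpha'_{il})-(\alpha'_{ik}-\alpha'_{il})$ shows that it does not depend on the block $jk$. By gauge invariance, it is a function of $\alpha_{ij}-\alpha_{ik}$ and of the moduli on $ij$ and $ik$.

Put $\chi_{ijk}=\partial(\alpha'_{ij}-\alpha'_{ik})/\partial\alpha_{ij}$. We have shown that $\chi_{ijk}=\chi_{ikj}$ and $\chi_{ijk}=\chi_{ijl}$. So these functions all coincide for fixed $i$. Their common value depends only on the blocks $ij,ik$, whichever $j,k$ we choose, and is therefore a constant $\chi_i$.

Consider a triangle labelled $1,2,3$, with angles $\phi_i=\alpha_{i,i+1}-\alpha_{i,i-1}$ (indices modulo $3$). At fixed moduli,
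$$
\phi'_i=\chi_i\phi_i+\text{constant}.\tag{13}
$$

*Step 3: Fourier coefficients.* Write the triangle's $6\times6$ matrix in the basis $(z_i,\bar z_i)$, with indices $(i,\pm)$. For $i\neq j$, its entry at $((i,\epsilon),(j,\epsilon'))$ has phase $\epsilon\alpha_{ij}-\epsilon'\alpha_{ji}$. The modulus is $\nu_{ij}$ if $\epsilon=\epsilon'$, and $\mu_{ij}$ otherwise.

In the permutation expansion of the determinant, each index $(i,\pm)$ contributes a phase $0$ or $\pm\phi_i$. The determinant is thus a trigonometric polynomial with frequencies in $\{-2,\dots,2\}^3$. Its coefficients are real polynomials in the moduli.

For $\epsilon\in\{\pm1\}^3$, let $w_\epsilon$ be the product of entries around the cycle $(1,\epsilon_1),(2,\epsilon_2),(3,\epsilon_3)$. Its phase is $\epsilon\cdot\phi$. For example,
$$
w_{+++}=N_{12}N_{23}N_{31},\qquad w_{++-}=N_{12}M_{23}\bar M_{31}.
$$
Frequency $2\epsilon$ arises from exactly one permutation. It moves the indices $(i,\epsilon_i)$ forwards around the triangle and the others backwards, and it contributes $w_\epsilon^2$. The coefficient at frequency $\epsilon$ is a non-zero polynomial in the moduli, with lowest-order term $2|w_\epsilon|$.

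Now equate the determinants for $A$ and $A'$, using Eq. (13). No $\chi_i$ can vanish, since the determinant for $A$ depends on every $\phi_i$. Comparing the largest frequencies then gives $\chi_i=\pm1$. After reflecting modes of $A'$, all the $\chi_i$ equal $1$.

The terms of frequency $2\epsilon$ give $|w'_\epsilon|=|w_\epsilon|$. In particular, the numbers $\log(\nu'_{ij}/\nu_{ij})$ sum to zero on every triangle. On five or more vertices, this forces them to vanish. The numbers $\log(\mu'_{ij}/\mu_{ij})$ then sum to zero on every pair of adjacent edges, so they vanish too.

The moduli now agree, and the terms of frequency $\epsilon$ give $w'_\epsilon=w_\epsilon$. The equalities for $w_{+++}$ allow us to rotate modes so that $N'=N$. Those for $w_{++-}$ then show that $M'_{ij}/M_{ij}$ is a single phase,which a common rotation of all modes removes. So $A'$ is a gauge transform of $A$, a contradiction.

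Rigidity follows from Lemma 2. ∎

## 4. Proof of Theorem 1

We pass from the families of Section 3 to interferometer orbits, make rigidity quantitative, and then give the algorithm. Take $r=9$ in case (a) and $r=19$ in case (b). In both cases, put $R=304\ge16r$.

### 4.1. Rigidity on every orbit

For $z\ge1$, let $\mathcal X_z$ consist of the pairs $x=(\Sigma_1,\eta)$, where $\Sigma_1$ is physical on $R$ modes, $\|\Sigma_1\|\le z$, and $\eta\in[1/z,1]^r$. In case (b), also require
$$
s_{38}(M_1)\ge1/z,\qquad s_{38}(N_1-cI)\ge1/z\quad\text{for all real }c.
$$
The sets $\mathcal X_z$ are compact, increasing in $z$, and invariant under $\mathbb U(R)$. For $u\in\mathbb U(R)$, let $\theta(x,u)$ be the reduced matrix of the first $r$ modes after applying $u$ and the efficiencies.

**Lemma 6.** *For every $x\in\mathcal X_z$, the matrix $\theta(x,u)$ is rigid for a dense set of $u$.*

*Proof.* Let $c$ be a median of the eigenvalues of $N_1$, and put $\Sigma_*=\Sigma_1-cI$. Pairing eigenvectors on either side of $c$ gives a subspace of dimension $R/2$ on which the Hermitian form $N_*$ vanishes. It contains a subspace of dimension $R/4\ge4r$ on which the symmetric form $M_*$ also vanishes.

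Given $B\in\mathbb C^{r\times R}$ with $\|B\|<1$, impose $3r$ further linear conditions on this subspace. This gives an $r\times R$ matrix $Y$ with orthonormal rows such that
$$
YN_*Y^\dagger=YM_*Y^{\mathsf T}=YB^\dagger=YN_*B^\dagger=YM_*B^{\mathsf T}=0.
$$
The matrix $B+(I-BB^\dagger)^{1/2}Y$ has orthonormal rows, and it gives the same member of $\mathcal F_r(\Sigma_*)$ as $B$.

Consequently, a polynomial that does not vanish on $\mathcal F_r(\Sigma_*)$ does not vanish on all the members given by the first $r$ rows of a unitary. Since $\mathbb U(R)$ is connected and analytic, every generic property holds for a dense set of $u$.

In case (a), apply Theorem 2. Adding $cI$ and applying the efficiencies both preserve rigidity. Indeed, they commute with gauge transformations and restrictions, and they change $f$ only by an invertible substitution and a known factor.

In case (b), both $N_*$ and $M_*$ have rank at least $2r$. For generic $B$, the $2r$ columns of $(N_*B^\dagger,\,M_*B^{\mathsf T})$ are therefore independent, as one sees by treating $B$ and $\bar B$ as independent variables. The map defining $\mathcal F_r(\Sigma_*)$ is then a submersion, so this family has interior in the space of all symmetric matrices. By Theorem 3 and (S1), the physical matrices with non-rigid reductions lie in the zero set of a non-zero polynomial. The claim follows. ∎

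### 4.2. Stability

Let $\mathcal H_z$ denote the reduced matrices of Frobenius norm at most $z^2$. Call $\theta$ *$(\tau,z)$-stable* if (R1)–(R3) hold for all $\theta'\in\mathcal H_z$ in the following approximate form. Equalities in the hypotheses are relaxed to distance at most $\tau$, and equalities in the conclusions to distance less than $1/z$. This property is gauge invariant.

**Lemma 7.** *There is an absolute constant $C_1$ such that, for all $z\ge C_1$ and all $x\in\mathcal X_z$,*
$$
\Pr_{u\sim{\rm Haar}}\big[\theta(x,u)\text{ is not }(z^{-C_1},z)\text{-stable}\big]\le C_1/z.
$$

*Proof.* Let $\mathcal B_{z,\tau}(x)$ be the set of $u$ for which $(\tau,z)$-stability fails. Since $R$ is fixed, these sets form a single semialgebraic family.

For each $z$, there is some $\tau>0$ such that no $\mathcal B_{z,\tau}(x)$ contains a ball of $\mathbb U(R)$ of radius $1/z$. Otherwise, take $\tau\to0$ and pass to a subsequence along which $x$ and the centres of the balls converge. Every $u$ in the open limiting ball has a sequence of violating matrices $\theta'\in\mathcal H_z$. A limit point of this sequence violates rigidity, contradicting Lemma 6.

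The supremum of the admissible $\tau\le1$ is a positive semialgebraic function of $z$. By (S3), $\tau=z^{-C_1}$ is admissible for large $z$.

For this $\tau$, every point of $\mathcal B_{z,\tau}(x)$ lies within $O(1/z)$ of its boundary in $\mathbb U(R)$. The boundary has dimension at most $R^2-1$. By (S4), its $O(1/z)$-neighbourhood has Haar measure $O(1/z)$. ∎

We now return to $m$ modes. Fix $r-2$ anchor modes $K$. Let $Z$ be a sufficiently large absolute power of $\Lambda$, and put
$$
z_3=Z,\qquad z_{l-1}=2z_l^{C_1}\quad(l=3,2,1).
$$

**Lemma 8.** *With probability at least $1-\delta$ over $U$, the restriction $\theta_{Kjk}$ is $(2/z_{l-1},z_l)$-stable for all distinct $j,k\notin K$ and all $l=1,2,3$.*

*Proof.* Fix an ordered set $S$ of $R$ modes, and condition on the coset of $U$ under left multiplication by the unitaries on $S$. Write $U=(u\oplus I)U'$, with $U'$ a fixed representative. The conditional log-density of $u$ is $\kappa$-Lipschitz. The density is thus comparable to its maximum on a ball of radius $1/(1+\kappa)$, so it is at most $O((1+\kappa)^{R^2})$.

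Let $x$ consist of the state on $S$ after $U'$, together with the efficiencies of the first $r$ modes of $S$. Whether $x\in\mathcal X_Z$ depends only on the coset. Apply Lemma 7 and a union bound over $S$. Except with probability
$$
O\big(m^R(1+\kappa)^{R^2}/Z\big)\le\delta,
$$
the first $r$ modes of every $S$ with $x\in\mathcal X_Z$ have the required stability. In case (a) every $S$ qualifies, and we are done.

In case (b), we show that for every $U$, any $19$ modes extend to a qualifying set. Let $N,M$ describe the state before detector loss. The squared moduli of the $38\times38$ minors of $M$ sum to at least $\gamma^{76}$. Some minor therefore has modulus at least $(\gamma/m)^{38}$. Its submatrix involves at most $76$ modes, and has least singular value at least some $\gamma'=\Lambda^{-O(1)}$.

Next, take any $76$ modes, and let $c_0$ be a median of the eigenvalues of that block of $N$. Choose a submatrix of $N-c_0I$ in the same way as for $M$. If $|c-c_0|\le\gamma'/2$, the corresponding submatrix of $N-cI$ has least singular value at least $\gamma'/2$. Otherwise, $38$ eigenvalues of the $76$-mode block lie at least $\gamma'/2$ from $c$.

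We have used at most $19+3\cdot76\le R$ modes. Singular values do not decrease when a submatrix is enlarged, so any $R$-set containing these modes qualifies. ∎

### 4.3. The algorithm

Query the bounded functions in Eq. (3) or Eq. (4) that give the data on each set $K\cup\{j,k\}$. There are $O(m^2)$ such queries. Each expectation is at least $(2E+2)^{-r}$. Tolerance $\Lambda^{-C}$ therefore gives an estimate of each data vector to distance $1/z_0$.

Call a matrix *consistent* if it lies in $\mathcal H_Z$ and its data are within $1/z_0$ of the estimate. The algorithm has three steps.

1. Find a consistent $\theta^{(0)}$ on $K$.
2. For each $j\notin K$, find a consistent $\theta^{(j)}$ on $K\cup\{j\}$ whose restriction to $K$ is within $1/z_1$ of $\theta^{(0)}$.
3. For each pair $j,k\notin K$, find a consistent $\theta^{(jk)}$ on $K\cup\{j,k\}$ whose restrictions are within $1/z_2$ of $\theta^{(j)}$ and $\theta^{(k)}$.

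Each problem has bounded size and is solved by (S5).

Assume the event of Lemma 8. By the stable form of (R1), we may gauge the true $\theta$ so that $\theta_K$ is within $1/z_1$ of $\theta^{(0)}$. The truth is then feasible in step 2. By the stable form of (R2), gauging each mode $j$ separately brings $\theta_{Kj}$ within $1/z_2$ of $\theta^{(j)}$. The truth is then feasible in step 3. By the stable form of (R3), every $\theta^{(jk)}$ is within $1/Z$ of $\theta_{Kjk}$, all in this one gauge.

Assemble a symmetric $\widehat\theta$ by taking each block from any $\theta^{(jk)}$ that contains it. Then
$$
\|\widehat\theta-\theta\|\le\zeta:=m/Z.\tag{14}
$$
Output $\widehat\Sigma=\widehat\theta+2\zeta I$ in case (a), and $\widehat\Sigma=\widehat\theta+2\zeta I-I$ in case (b).

In the chosen gauge, $\theta=L\Sigma L^{\mathsf T}$ in case (a), and $\theta=L(I+\Sigma)L^{\mathsf T}$ in case (b). The matrix $L$ is block diagonal, with $\det L_i=\pm1$ and $\|L^{\pm1}\|\le\Lambda^{O(1)}$. In case (a) it is orthogonal. Put
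$$
V=L^{-1}(\widehat\theta+2\zeta I-\theta)L^{-\mathsf T},\qquad\text{so that}\qquad0\preceq V\preceq3\zeta\|L^{-1}\|^2I.
$$
The matrix $\widehat\Sigma$ gives the same determinants, in Eq. (3) or Eq. (4), as the physical matrix $\Sigma+V$. It is therefore a model of a probability distribution $\widehat P$. By Lemma 1,
$$
{\rm d}_{\rm TV}(\widehat P,P_U)\le\Lambda^{O(1)}Z^{-1/2}\le\varepsilon.
$$
This proves Theorem 1. ∎

## 5. The lossy squeezed-light case

The output of Theorem 1 need not satisfy Eq. (1). Reflecting a mode is a partial transposition, which preserves the detection statistics but can destroy physicality. For clicks, each mode also has an unknown factor in $\mathrm{SL}(2,\mathbb R)$. We now resolve both ambiguities for the standard experiment.

**Theorem 4.** *Fix $c\in(0,1)$, and let $m$ be large. Suppose that $n\ge m^c$ input modes carry squeezed vacua with squeezing parameters in $[c,1/c]$, and that the rest carry vacuum. Let all input transmissions and detector efficiencies lie in $[c,1]$, and let $U$ be Haar random. For click detectors, assume also that $n\le m-38$.*

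*With probability at least $1-\delta-m^{-\omega(1)}$, a classical algorithm finds a physical Gaussian state of polynomial energy whose detection statistics, under ideal detectors, are $\varepsilon$-close to $P_U$. It makes $O(m^2)$ statistical queries, and its running time and inverse tolerance are polynomial in $m$, $1/\varepsilon$ and $1/\delta$. It is not given the squeezing parameters or the losses.*

The orientations can be read from the determinants of the off-diagonal blocks.

**Lemma 9.** *In the setting of Theorem 4, there is a constant $c'>0$ such that, with probability $1-m^{-\omega(1)}$, all $i\ne j$ satisfy*
$$
\sum_{k\ne i,j}\det\Sigma_{ik}\,\det\Sigma_{kj}\ge c'n^2/m^3.
$$

*Proof.* All estimates below hold with the stated probability. The matrices $N_0$ and $M_0$ are diagonal, with $n$ bounded non-zero entries. A mode with squeezing $\rho$ and transmission $t$ has $|M_{aa}|^2-N_{aa}^2=t^2\sinh^2\rho$. Hence
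$$
a=\frac1n\Big(\|N_0\|_F^2-\frac{(\operatorname{tr}N_0)^2}m\Big),\qquad b=\frac1n\|M_0\|_F^2
$$
are bounded and non-negative, and $b-a$ is at least a positive constant.

Let $N=UN_0U^\dagger$ and $M=UM_0U^{\mathsf T}$. Let $Y$ be the $(m-2)\times4$ matrix with rows $(N_{ki},M_{ki},N_{kj},M_{kj})$, for $k\ne i,j$.

Suppose $X$ is diagonal with $n$ bounded non-zero entries. Concentration of linear and quadratic forms on the sphere shows that the entries of $UXU^\dagger-(\operatorname{tr}X/m)I$ and of $UXU^{\mathsf T}$ are $O(\sqrt n\log^2m/m)=o(n/m)$. Applying this to $N_0$, $M_0$, $N_0^2$, $N_0M_0$ and $M_0\bar M_0$ gives
$$
Y^\dagger Y=\frac nm\big(\operatorname{diag}(a,b,a,b)+o(1)\big).
$$

The law of $Y$ is invariant under left multiplication by $\mathbb U(m-2)$. We may therefore write $Y=G(G^\dagger G)^{-1/2}(Y^\dagger Y)^{1/2}$, where $G$ has independent standard complex Gaussian entries $g_{kl}$. Since $G^\dagger G=m(I+o(1))$, Eq. (2) expresses the sum in the lemma as
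$$
\eta_i\eta_j\frac{n^2}{m^4}\Big[\sum_k\eta_k^2\big(a|g_{k1}|^2-b|g_{k2}|^2\big)\big(a|g_{k3}|^2-b|g_{k4}|^2\big)+o(1)\sum_k|g_k|^4\Big].
$$
By concentration of independent sums, the bracket is $(b-a)^2\sum_k\eta_k^2+o(m)$. ∎

*Proof of Theorem 4.* The hypotheses of Theorem 1 hold with $E=O(m)$, $\kappa=0$ and constant $\gamma$. Run the algorithm of Section 4.3. Since $\det\theta_{ik}=\det L_i\det L_k\det\Sigma_{ik}$, Lemma 9 and Eq. (14) give
$$
\operatorname{sign}\sum_{k\ne1,j}\det\widehat\theta_{1k}\det\widehat\theta_{kj}=\det L_1\det L_j.
$$
Reflect the modes for which this sign is negative. All the $\det L_i$ now agree. Reflecting every mode preserves physicality, so we may take them to be $1$. Then $L\Omega L^{\mathsf T}=\Omega$.

For photon counts, $\widehat\Sigma=L(\Sigma+V)L^{\mathsf T}$ is now physical, and we are done.

For clicks, put $\widehat Q=I+\widehat\Sigma$. Solve the semidefinite program
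$$
\Gamma_i+i\omega\succeq0,\qquad\widehat Q\succeq\tfrac12\bigoplus_i(\Gamma_i+i\omega)
$$
for real symmetric $2\times2$ matrices $\Gamma_i$. By Eqs. (1) and (14), the choice $\Gamma_i=L_iL_i^{\mathsf T}+\zeta I_2$ is feasible with inverse-polynomial margin. The feasible set is polynomially bounded, so a solution can be found in polynomial time.

Any solution has $\det\Gamma_i\ge1$. Put $J_i=(\Gamma_i/\sqrt{\det\Gamma_i})^{1/2}$ and $J=\bigoplus_iJ_i$. Then $J_i^2\preceq\Gamma_i$ and $\det J_i=1$, so
$$
J^{-1}\widehat QJ^{-1}\succeq\tfrac12(I+i\Omega).
$$
Thus $J^{-1}\widehat QJ^{-1}-I$ is physical and has polynomial energy. By Eq. (4), its click distribution is $\widehat P$. ∎

## 6. Discussion

We have shown that randomness in the interferometer makes Gaussian boson sampling distributions learnable. The lower bounds of Refs. [1, 2] rely on each fixed query being almost independent of the random instance. In linear optics, correlations among boundedly many modes are only polynomially small. Theorems 2 and 3 show that they determine the whole distribution.

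The queries in case (a) of Theorem 1 use only $t_i\in\{0,\frac12,1\}$. They can be implemented by splitting each output equally between two click detectors. This modest resolution therefore suffices to learn the full photon-count distribution, with no rank condition.

Theorem 4 also bears on quantum advantage in generative modelling. It gives a classical learner whose hypothesis a photonic device can sample. Recent separations use specially constructed models, or distributions whose samples include the circuit description [24, 25]. Here the target is the unmodified experiment with an unknown interferometer. We do not prove that a learner with a classical generator is impossible, since that would require hardness conjectures of the kind discussed in Ref. [8].

Four limitations remain.

- Our exponents come from (S3) and are not explicit. The algorithm is not intended to compete in practice with the method of Ref. [10].
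- We have not treated displaced states.
- The rank condition for clicks excludes the orbit with equal squeezing and loss on all inputs, which we cover only for photon counts.
- For arbitrary mixed inputs, we learn a model of the distribution but give no efficient way to choose the reflections that make it physical. Whether this last step can be hard on average seems a natural next question.
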